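# I-PROJECTION ONTO ISOTONIC CONES WITHOUT FEASIBILITY: THE LIMIT AND THE RATE OF ITERATIVE SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Shi (2003, *Ann. Inst. Statist. Math.*, **55**, 251–263) combined generalized iterative scaling with isotonic regression to compute I-projections under linear inequalities. We analyse their algorithm on a finite sample space for an arbitrary partial order. We assume a positive starting vector, a row-stochastic design matrix without zero columns, and a target probability vector that is positive at the minimal indices. The constraints need not be feasible. The normalized iterates always converge, and the limit is the I-projection for the feasible target nearest to the given one. The $n$-th iterate is itself an exact I-projection, for a target within divergence $c/n$ of that feasible target; the constant $c$ is explicit and best possible. The convergence is either geometric or of exact order $1/n$. We give a criterion separating the two cases and, in the second, the leading constant. Among closed convex cones containing the constants, only isotonic cones make the algorithm correct for all data.

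*Key words and phrases:* I-projection, isotonic cone, generalized iterative scaling, infeasible constraints, rate of convergence, log-linear models.

## 1. Introduction

Write $\Delta_k$ for the set of probability vectors in $\mathbb R^k$, and $I(p\mid q)=\sum_i p_i\log(p_i/q_i)$ for the I-divergence. Products, quotients and functions of vectors are taken coordinatewise, and $|x|=\sum_i|x_i|$. Two standard facts will be used (see Csiszár (1975)). The first is Pinsker's inequality,

$$|p-q|^2\le 2I(p\mid q).\tag{1.1}$$

The second concerns a closed convex set $D\subset\Delta_k$ on which $I(\cdot\mid\pi)$ is not identically infinite. This function has a unique minimizer on $D$, the I-projection of $\pi$. Its support contains the support of every $p\in D$ with $I(p\mid\pi)<\infty$.

Let $\preceq$ be a partial order on $\{1,\dots,t\}$, with isotonic cone

$$C=\{x\in\mathbb R^t;\ x_j\le x_l\text{ whenever }j\preceq l\}.$$

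Let $N$ be the convex cone generated by the differences of unit vectors $\mathbf e_l-\mathbf e_j$, $j\preceq l$. By Farkas' lemma, $N=\{v;\ \langle v,x\rangle\ge0\text{ for all }x\in C\}$. A *tie* of $y\in C$ is a pair $j\preceq l$ with $y_j=y_l$. The ties of $y$ form a partial order, whose two cones we denote by $C[y]$ and $N[y]$. Thus $N[y]=\{v\in N;\ \langle v,y\rangle=0\}$.

Given a $k\times t$ matrix $A=(a_{ij})$ and a target $h\in\Delta_t$, the problem is to find the I-projection of $\pi\in\Delta_k$ onto

$$D(h)=\{p\in\Delta_k;\ A^Tp-h\in N\}.\tag{1.2}$$

Our assumptions throughout are

$$\pi_i>0,\qquad a_{ij}\ge0,\qquad \sum_j a_{ij}=1,\qquad \sum_i a_{ij}>0,\qquad h_j>0\text{ for every minimal }j.\tag{1.3}$$

For the trivial order, (1.2) is the system $A^Tp=h$, which Darroch and Ratcliff (1972) solved by generalized iterative scaling. Byrne (1993) found the limit of that iteration for inconsistent systems. Petra *et al.* (2013) obtained an $O(1/n)$ bound on the excess divergence between $A^Tp$ and $h$ by viewing it as mirror descent.

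Finer results are available for the Sinkhorn algorithm, which fits the two margins of a matrix. Its limits in the infeasible case are due to Gietl and Reffel (2013) and Baradat and Ventre (2022). Wang (2026a) proved the sharp $O(1/n)$ rate for feasible margins, and Wang (2026b) obtained this rate up to a logarithmic factor without feasibility. Holmes (2026) found the leading constants for matrices with two blocks.

Inequalities are harder, because an algorithm has to remember its earlier corrections. Dykstra (1985) and Bauschke and Lewis (2000) gave convergent methods for feasible convex constraints. Luo and Tseng (1993) proved geometric convergence of dual ascent methods in settings where the dual optimum is attained.

Gao and Shi (2003) treated (1.2) for the order $1\preceq\cdots\preceq s$, the other indices being incomparable, and remarked that other orders can be used. Gao *et al.* (2010) gave a related unified scheme. Theorem 2.1 of Gao and Shi states that, for positive $h$, their algorithm converges to the I-projection. This presupposes $D(h)\neq\emptyset$ and gives no rate. Its proof also uses a vector satisfying all the inequalities as equalities (their Lemma A.4) and finite limits of the multipliers, neither of which need exist.

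We determine the limit and the rate of this algorithm under (1.3) alone. To our knowledge, no earlier result describes it for infeasible order constraints, or gives its rate under order constraints when the multipliers diverge. The first lemma identifies the problem that the algorithm will be shown to solve. Put

$$J=\{j;\ h_j>0\},\qquad H=\{g\in\Delta_t;\ D(g)\ne\emptyset\}.$$

LEMMA 1.1. *The I-projection $\bar h$ of $h$ onto $H$ exists and has support $J$. Let $\gamma=I(\bar h\mid h)$ and*

$$d_j=\gamma+\log(h_j/\bar h_j)\quad(j\in J),\qquad d_j=\max\{d_l;\ l\in J,\ l\preceq j\}\quad(j\notin J).\tag{1.4}$$

*Then $d\in C$, $\langle\bar h,d\rangle=0$ and $Ad\le0$. Every $p\in D(\bar h)$ vanishes where $(Ad)_i<0$. Every $g\in H$ supported in $J$ satisfies*

$$I(g\mid\bar h)\le I(g\mid h)-\gamma.\tag{1.5}$$

PROOF. The set $H$ is a polytope, and moving mass from $l$ to $j\preceq l$ keeps a vector in $H$. Start from the positive vector $A^T\pi\in H$ and move the mass of each $j\notin J$ to a minimal index below $j$. The result has support $J$, which proves the first assertion.

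The identity $\langle\bar h,d\rangle=0$ follows from (1.4). The first-order condition at $\bar h$ says that $\langle g,d\rangle\le0$ for all $g\in H$ supported in $J$. This gives (1.5), since $I(g\mid\bar h)=I(g\mid h)-\gamma+\langle g,d\rangle$. Taking $g=\bar h+\tau(\mathbf e_j-\mathbf e_l)$, with $j\preceq l$ in $J$ and $\tau>0$ small, shows that $d$ is isotonic on $J$. Hence $d\in C$.

The $i$-th row of $A$ lies in $H$. Move its mass from each $j\notin J$ to an index attaining the maximum in (1.4). The resulting $g$ satisfies $(Ad)_i=\langle g,d\rangle\le0$. Finally, if $p\in D(\bar h)$, then $\langle p,Ad\rangle=\langle A^Tp-\bar h,d\rangle\ge0$, so $p$ vanishes where $(Ad)_i<0$. ∎

Let $\bar p$ be the I-projection of $\pi$ onto $D(\bar h)$. If $D(h)\ne\emptyset$, then $\bar h=h$, $\gamma=0$, $d=0$, and $\bar p$ solves the original problem. Otherwise $\gamma>0$. The next lemma is the usual duality identity; compare Lemma 1.2 of Gao and Shi (2003).

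LEMMA 1.2. *Let $q=\pi e^{A\theta}\in\Delta_k$ with $\theta\in C$. For $p\in D(g)$,*

$$I(p\mid\pi)-\langle g,\theta\rangle=I(p\mid q)+\langle A^Tp-g,\theta\rangle\ge0.\tag{1.6}$$

*If $A^Tq-g\in N[\theta]$, then $q$ is the I-projection of $\pi$ onto $D(g)$.*

PROOF. We have $I(p\mid\pi)-I(p\mid q)=\langle p,A\theta\rangle$, which is (1.6). If $A^Tq-g\in N[\theta]$, then $q\in D(g)$ and (1.6) vanishes at $p=q$. ∎

Section 2 states the results and Section 3 applies them to order-restricted log-linear models. The theorems are proved in the Appendix.

## 2. The algorithm and its convergence

For positive weights $w$, let $P_w(x\mid C)$ be the isotonic regression of $x$, that is, the minimizer of $\sum_jw_j(x_j-\mu_j)^2$ over $\mu\in C$.

*Algorithm* (Gao and Shi (2003)). Start from $p^{(0)}=\pi$ and $\lambda^{(0)}=(1,\dots,1)^T$. For $n\ge0$ put

$$w^{(n)}=A^Tp^{(n)},\qquad \lambda^{(n+1)}=P_{w^{(n)}}\big(h\lambda^{(n)}/w^{(n)}\mid C\big),\qquad p_i^{(n+1)}=\pi_i\prod_{j=1}^t\big(\lambda_j^{(n+1)}\big)^{a_{ij}}.\tag{2.1}$$

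*Remark* 1. Under (1.3) all iterates are positive, by Lemma A.1. The condition on $h$ cannot be weakened. If $h_j=0$ at a minimal $j$, then $\lambda^{(1)}_j=0$ and $w^{(1)}_j=0$, so the next step is undefined.

We normalize by setting

$$\gamma_n=-\log\sum_ip_i^{(n)},\qquad q^{(n)}=e^{\gamma_n}p^{(n)},\qquad\theta^{(n)}=\log\lambda^{(n)}+\gamma_n .$$

Then $q^{(n)}=\pi e^{A\theta^{(n)}}\in\Delta_k$ and $\theta^{(n)}\in C$.

THEOREM 2.1. *Under (1.3), whether or not $D(h)$ is empty, the sequence $\gamma_1,\gamma_2,\dots$ is nonincreasing and*

$$q^{(n)}\to\bar p,\qquad\gamma_n\to\gamma,\qquad\theta^{(n)}/n\to d.$$

*In particular $p^{(n)}\to e^{-\gamma}\bar p$.*

Under inequality constraints, a nearly feasible vector of the form $\pi e^{A\theta}$ with $\theta\in C$ can be far from optimal. The next theorem therefore controls feasibility and optimality together: each iterate is the exact solution of a nearby problem.

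THEOREM 2.2. *Assume (1.3). For every $n\ge1$ there is $g^{(n)}\in\Delta_t$ such that $q^{(n)}$ is the I-projection of $\pi$ onto $D(g^{(n)})$ and*

$$I(g^{(n)}\mid\bar h)\le I(g^{(n)}\mid h)-\gamma\le\gamma_n-\gamma\le\frac{I(\bar p\mid\pi)}{n}.\tag{2.2}$$

*The constant is best possible. For every $n\ge1$ and $c<1$ there is a feasible problem satisfying (1.3), with $k=t=2$, in which $I(g\mid h)>cI(\bar p\mid\pi)/n$ for every $g\in\Delta_t$ with $q^{(n)}\in D(g)$.*

*Remark* 2. We have $I(\bar p\mid\pi)\le\log(1/\min_i\pi_i)$. Hence $D(h)$ is empty if and only if $n\gamma_n>\log(1/\min_i\pi_i)$ for some $n$. In all cases $|g^{(n)}-h|\le(2\gamma_n)^{1/2}$. The total mass of $p^{(n)}$ thus supplies both a certificate of infeasibility and a stopping rule.

To describe the error $q^{(n)}-\bar p$, divide the cells into three classes:

$$S=\{i;\ \bar p_i>0\},\qquad Z=\{i;\ \bar p_i=0,\ (Ad)_i=0\},\qquad R=\{i;\ (Ad)_i<0\}.$$

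Put $\|x\|^2=\sum_{j\in J}\bar h_jx_j^2$ and consider the quadratic program

$$\kappa=\min_{x\in X}\|x\|^2,\qquad X=\{x\in C[d];\ \langle\bar h,x\rangle=0,\ Ax=0\text{ on }S,\ Ax\le-1\text{ on }Z\}.\tag{2.3}$$

Lemma A.4 shows that it has a solution $\eta$, whose coordinates in $J$ are unique. Since $S$ is the largest support occurring in $D(\bar h)$, neither $Z$ nor $\kappa$ depends on $\pi$.

THEOREM 2.3. *Assume (1.3).*

(i) *If $Z=\emptyset$, then $|q^{(n)}-\bar p|$, $I(\bar p\mid q^{(n)})$ and $\gamma_n-\gamma$ tend to zero at least geometrically.*

(ii) *If $Z\neq\emptyset$, then $\kappa>0$ and*

$$nI(\bar p\mid q^{(n)})\to\kappa,\qquad n^2(\gamma_n-\gamma)\to\kappa/2,\qquad n\big(\theta_j^{(n+1)}-\theta_j^{(n)}-d_j\big)\to\eta_j\quad(j\in J).\tag{2.4}$$

*Moreover, $n(q^{(n)}-\bar p)$ converges to a finite vector $\zeta$ with $\sum_{i\in Z}\zeta_i=\kappa$.*

The theorem needs no strict complementarity. In particular, we do not assume that the blocks pooled by the isotonic regression eventually stop changing.

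The iteration (2.1) can be written down for any closed convex cone $C$, with $N$ its dual cone. The last theorem shows that isotonic cones are its full range of validity.

THEOREM 2.4. *Let $C\subset\mathbb R^t$ be a closed convex cone containing the constant vectors, and let $A$ be the identity. Suppose that, for all positive $\pi,h\in\Delta_t$, the iterates (2.1) are positive and converge to the I-projection of $\pi$ onto $D(h)$. Then $C$ is the isotonic cone of a reflexive and transitive relation.*

Such a relation becomes a partial order when equivalent indices are merged. Adding the corresponding columns of $A$ and entries of $h$ leaves $p^{(n)}$ unchanged, so Theorem 2.1 gives the converse.

## 3. Application to maximum likelihood estimation

Let $\hat p\in\Delta_k$ be the observed proportions of a multinomial sample, and let $\ell(p)=\sum_i\hat p_i\log p_i$. Consider the order-restricted log-linear model

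$$\mathcal M=\{p\in\Delta_k;\ p=\pi e^{A\theta},\ \theta\in C\},$$

and run (2.1) with $h=A^T\hat p$.

COROLLARY 3.1. *Assume (1.3). The maximum likelihood estimate exists in $\mathcal M$ if and only if $D(h)$ contains a positive vector. In that case it equals $\bar p$, and $q^{(n)}$ converges to it geometrically. Otherwise*

$$\sup_{\mathcal M}\ell-\ell(q^{(n)})\sim\kappa/n,\qquad\kappa>0.$$

PROOF. Here $\hat p\in D(h)$, so $\bar h=h$ and $d=0$. Put $\ell^*=\ell(\pi)+I(\bar p\mid\pi)$. For $p=\pi e^{A\theta}\in\mathcal M$ we have $\ell(p)=\ell(\pi)+\langle h,\theta\rangle$, so (1.6) gives $\ell^*-\ell(p)\ge I(\bar p\mid p)$. By (A.7) below, equality holds for $p=q^{(n)}$ with $n$ large.

Thus $\sup_{\mathcal M}\ell=\ell^*$, and only $\bar p$ can attain it. If $\bar p>0$, then $\log(\bar p/\pi)=\lim A\theta^{(n)}$ belongs to the closed cone $AC$, so $\bar p\in\mathcal M$ and $\ell(\bar p)=\ell^*$. The rates follow from Theorem 2.3. ∎

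*Example* 1. Gao and Shi (2003) considered $2\times2\times s$ tables whose odds ratios are nondecreasing in the stratum $l$. Let $s\geq2$ and take $\pi$ uniform. Introduce one index for each row and each column of each stratum, indices $b_1\preceq\cdots\preceq b_s$, and one further index $f$. A cell gives weight $1/3$ to its row and $1/3$ to its column. The last third goes to $b_l$ for the cell $(2,2,l)$, and to $f$ for all other cells.

Then $\mathcal M$ is the required model. Condition (1.3) holds if $\hat p_{221}>0$ and all row and column totals within strata are positive. Other zero counts are allowed. Under this condition, *(2.1) converges geometrically if $\hat p_{111}\hat p_{12s}\hat p_{21s}>0$, and at exact order $1/n$ otherwise.*

To see this, note that a member of $D(h)$ is determined by the numbers $\tau_l=p_{22l}-\hat p_{22l}$, which have nonpositive partial sums and total zero. It is positive exactly when

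$$-\min(\hat p_{11l},\hat p_{22l})<\tau_l<\min(\hat p_{12l},\hat p_{21l})\qquad(l=1,\dots,s).$$

Each of these intervals is nonempty and has $0$ in its closure. Since $\tau_1\le0\le\tau_s$, the stated product must be positive. Conversely, if it is, take $\tau_1<0$ small, take $\tau_2,\dots,\tau_{s-1}$ in their intervals and much closer to zero, and let $\tau_s$ make the total zero.

*Example* 2. For $s$ binomial groups with nondecreasing success probabilities, take $\pi$ uniform. Each cell gives weight $1/2$ to an index for its group. The other half goes to $b_l$ for a success in group $l$, and to $f$ for a failure. Suppose that every group is observed, that the first group has a success, and that $r<s$ is the last group with a failure. Let $\omega$ be the fraction of the sample in groups $r+1,\dots,s$.

Arguing as in Example 1, we find that $Z$ consists of the failure cells of these last groups. For $x\in X$, the equations on $S$ force $x_{b_l}=x_f$ for $l\le r$, and force the coordinate of group $l$ to be $-x_{b_l}$. The inequalities on $Z$ become $x_{b_l}\ge x_f+2$ for $l>r$. Hence

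$$\kappa=\min_a\{(1-\omega)a^2+\omega\max(a+2,0)^2\}=4\omega(1-\omega).$$

## 4. Discussions

For the trivial order, Theorem 2.1 and the upper bound in Theorem 2.2 are, up to normalization, the results of Byrne (1993) and Petra *et al.* (2013). With order constraints the step depends on the accumulated multipliers as well as on $p^{(n)}$, and the mirror descent argument no longer applies directly. Lemma A.2 replaces it. The case $y=0$ of that lemma contains the mass bound in Lemma A.3 of Gao and Shi (2003).

The proof of Theorem 2.3 builds on two earlier ideas. Separating the vanishing cells from the others to obtain an $O(1/n)$ bound is the method of Mukherjee *et al.* (2013) for boosting and of Wang (2026a) for matrix scaling. Maximum-margin programs like (2.3) describe unconstrained gradient descent on separable data (Soudry *et al.* (2018)). The quantity $V_n$ in Lemma A.6 is analogous to the dual objective used in that setting by Ji and Telgarsky (2021).

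Several systems of the form (1.2) can be treated at once. For $m$ systems, concatenate the matrices and the targets, divide by $m$, and take the disjoint union of the orders. Our theorems then apply even if the systems contradict each other. They do not cover the cyclic variant in Theorem 2.2 of Gao and Shi (2003), and we have not computed the ratio of the geometric convergence.

## Appendix

LEMMA A.1. *Let $w>0$, let $b\ge0$ be positive at every minimal index, and let $\mu=P_w(b/w\mid C)$. Then $\mu>0$ and $w-b/\mu\in N[\mu]$. For each $j$ there is $l\preceq j$ with $b_l>0$ and $\mu_l=\mu_j$.*

PROOF. Put $r=w\mu-b$. The projection onto a closed convex cone satisfies $\langle r,x\rangle\ge0$ for $x\in C$ and $\langle r,\mu\rangle=0$ (Robertson *et al.* (1988), Theorem 1.3.2). Thus $r\in N[\mu]$, and $r$ sums to zero on each level set of $\mu$. The lowest level set contains a minimal index, so the value of $\mu$ there is positive.

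Division by $\mu$ multiplies each generator of $N[\mu]$ by a positive number, so $r/\mu\in N[\mu]$. If $b_j=0$, then $r_j>0$, so some generator $\mathbf e_j-\mathbf e_l$ with $l\prec j$ and $\mu_l=\mu_j$ occurs in $r$. Repeating this step, we reach an index at which $b$ is positive. ∎

For $n\ge0$ define

$$\delta^{(n)}=\theta^{(n+1)}-\theta^{(n)},\qquad h^{(n)}=he^{\gamma_{n+1}-\delta^{(n)}}=e^{\gamma_n}h\lambda^{(n)}/\lambda^{(n+1)},\qquad m_n=\gamma_n-\gamma .$$

Lemma A.1, applied to (2.1), gives

$$v^{(n)}:=A^Tq^{(n)}-h^{(n)}\in N[\theta^{(n+1)}],\tag{A.1}$$

$$\theta^{(n)}_j=\max\{\theta^{(n)}_l;\ l\in J,\ l\preceq j\}.\tag{A.2}$$

Members of $N$ sum to zero, so $h^{(n)}$ is a probability vector with support $J$. By (1.4),

$$\delta^{(n)}=d+m_{n+1}+\log(\bar h/h^{(n)})\quad\text{on }J.\tag{A.3}$$

We also write $\bar v=A^T\bar p-\bar h$ and

$$\sigma_n=\langle v^{(n)},\theta^{(n)}\rangle,\qquad\chi_n=\sum_i\frac{(q_i^{(n)}-q_i^{(n+1)})^2}{q_i^{(n+1)}},\qquad G_n=I(\bar p\mid\pi)-\langle\bar h,\theta^{(n)}\rangle .$$

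These three numbers are nonnegative, the last by (1.6). The Cauchy–Schwarz inequality gives $|q^{(n+1)}-q^{(n)}|^2\le\chi_n$.

LEMMA A.2. *Let $n\ge1$, $y\in C[\theta^{(n)}]$ and $x=\delta^{(n-1)}-y$. Then*

$$e^{\gamma_n}\langle h,e^{-y}\rangle\ge\langle q^{(n)},e^{-Ay}\rangle+\sigma_{n-1}\min_je^{x_j}.\tag{A.4}$$

PROOF. If $j\preceq l$ is a tie of $\theta^{(n)}$, then

$$x_j-x_l=\theta_l^{(n-1)}-\theta_j^{(n-1)}+y_l-y_j\ge\theta_l^{(n-1)}-\theta_j^{(n-1)}\ge0 .$$

Hence $e^{x_j}-e^{x_l}\ge(\theta_l^{(n-1)}-\theta_j^{(n-1)})\min e^x$. By (A.1), $v^{(n-1)}$ is a nonnegative combination of the corresponding vectors $\mathbf e_l-\mathbf e_j$. Therefore $-\langle v^{(n-1)},e^x\rangle\ge\sigma_{n-1}\min e^x$.

Now

$$e^{\gamma_n}\langle h,e^{-y}\rangle=\langle h^{(n-1)},e^x\rangle=\langle q^{(n-1)},Ae^x\rangle-\langle v^{(n-1)},e^x\rangle .$$

Jensen's inequality gives $Ae^x\ge e^{Ax}$, and $q^{(n-1)}e^{Ax}=q^{(n)}e^{-Ay}$. This proves (A.4). ∎

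LEMMA A.3. *We have*

$$e^{m_n-m_{n+1}}\ge1+\chi_n+\sigma_{n-1}\min e^{\delta^{(n-1)}-\delta^{(n)}}\qquad(n\ge1),\tag{A.5}$$

$$G_n-G_{n+1}=m_{n+1}+I(\bar h\mid h^{(n)})\qquad(n\ge0).\tag{A.6}$$

*Moreover $0\le m_{n+1}\le m_n\le I(\bar p\mid\pi)/n$ for $n\ge1$, $\chi_n\to0$ and $h^{(n)}\to\bar h$.*

PROOF. Take $y=d$ in (A.4). Since $\langle h,e^{-d}\rangle=e^{-\gamma}$ and $Ad\le0$, we get $m_n\ge0$ for $n\geq1$.

Next take $y=\delta^{(n)}$, which lies in $C[\theta^{(n)}]$ because $\theta^{(n+1)}\in C$. Here $\langle h,e^{-y}\rangle=e^{-\gamma_{n+1}}$ and $\langle q^{(n)},e^{-Ay}\rangle=1+\chi_n$. This gives (A.5), and hence $m_{n+1}\le m_n$.

Pairing (A.3) with $\bar h$ gives (A.6). Since $G_n\ge0$ and $G_0=I(\bar p\mid\pi)$, summation yields

$$\sum_{n\ge0}\{m_{n+1}+I(\bar h\mid h^{(n)})\}\le I(\bar p\mid\pi).$$

The remaining assertions follow from this bound, the monotonicity of $m_n$, (A.5) and (1.1). ∎

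PROOF OF THEOREM 2.1. Lemma A.3 gives the assertions about $\gamma_n$. By (A.3), $\delta^{(n)}\to d$ on $J$. Together with (A.2) and (1.4), this shows that $\theta^{(n)}/n\to d$ and that $\delta^{(n)}$ is bounded, in all coordinates.

Consider a subsequence along which $q^{(n)}\to q^*$ and the set of ties of $\theta^{(n)}$ is constant. Along it $q^{(n-1)}\to q^*$ as well, so $v^{(n-1)}\to A^Tq^*-\bar h$. By (A.1), this limit lies in the fixed closed cone $N[\theta^{(n)}]$. Thus $q^*\in D(\bar h)$, and (1.6) gives

$$I(q^*\mid\pi)-I(q^*\mid q^{(n)})=\langle\bar h,\theta^{(n)}\rangle\le I(\bar p\mid\pi).$$

Since $I(q^*\mid q^{(n)})\to0$ along the subsequence, $q^*=\bar p$. Every subsequence contains one of this kind, so $q^{(n)}\to\bar p$. ∎

*Remark* A. For large $n$, the set of ties of $\theta^{(n)}$ is one that occurs infinitely often, so the preceding proof gives $\bar v\in N[\theta^{(n)}]$. Because $\theta^{(n)}/n\to d$, each of these ties is also a tie of $d$. Hence, for all large $n$,

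$$\bar v\in N[\theta^{(n)}]\subset N[d],\qquad G_n=I(\bar p\mid q^{(n)}).\tag{A.7}$$

Furthermore $n^{-1}\log q_i^{(n)}\to(Ad)_i$. We fix $\rho\in(0,1)$ such that $q_i^{(n)}=O(\rho^n)$ for $i\in R$, and put $z_n=\sum_{i\in Z}q_i^{(n)}$. If $Z\ne\emptyset$, then $\rho^n=o(z_n)$.

PROOF OF THEOREM 2.2. By (A.2), the minimal indices of the order formed by the ties of $\theta^{(n)}$ belong to $J$. Apply Lemma A.1 to this order, with

$$w=A^Tq^{(n)},\qquad\mu=P_w(h/w\mid C[\theta^{(n)}]),\qquad g^{(n)}=h/\mu .$$

It shows that $w-g^{(n)}$ is a nonnegative combination of vectors $\mathbf e_l-\mathbf e_j$ over ties of $\theta^{(n)}$ with $\mu_j=\mu_l$. Therefore $g^{(n)}\in\Delta_t$, and Lemma 1.2 shows that $q^{(n)}$ is the I-projection onto $D(g^{(n)})$.

The vector $w-g^{(n)}$ is also orthogonal to $y=\log\mu\in C[\theta^{(n)}]$, and $\langle h,e^{-y}\rangle=1$. Jensen's inequality and (A.4) give

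$$I(g^{(n)}\mid h)=-\langle g^{(n)},y\rangle=-\langle q^{(n)},Ay\rangle\le\log\langle q^{(n)},e^{-Ay}\rangle\le\gamma_n .$$

Combining this with (1.5) and Lemma A.3 proves (2.2).

For sharpness, fix $n$ and $\tau>0$, and let $0<\alpha<1/2$. Take the order $1\preceq2$, let $A$ have rows $(1/2,1/2)$ and $(\alpha,1-\alpha)$, and put $h=(\alpha,1-\alpha)^T$ and $\pi_2=\alpha^{(n+\tau)/2}$. Then $D(h)=\{(0,1)^T\}$ and $I(\bar p\mid\pi)=\frac12(n+\tau)\log(1/\alpha)$.

At each step $\alpha/(1-\alpha)\le w_1/w_2\le1$. So no pooling occurs, and $q_2/q_1$ is multiplied by

$$\{(1-\alpha)w_1/(\alpha w_2)\}^{1/2-\alpha}\le\alpha^{-1/2}.$$

Hence $q^{(n)}_2\to0$ as $\alpha\to0$. If $q^{(n)}\in D(g)$, then $g_1\ge(A^Tq^{(n)})_1=1/2-o(1)$, while $I(g\mid h)\ge g_1\log(1/\alpha)-\log2$. The ratio $I(g\mid h)/I(\bar p\mid\pi)$ is therefore at least $1/(n+\tau)-o(1)$. Choose $\tau$, and then $\alpha$, small. ∎

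Put $\xi^{(n)}=\theta^{(n)}-nd$ and $K=\{x\in C[d];\ \langle\bar v,x\rangle=0\}$. By (A.7), for large $n$,

$$\xi^{(n)}\in K,\qquad A\xi^{(n)}=\log(q^{(n)}/\pi)\ \text{ on }S\cup Z.\tag{A.8}$$

If $Ax=0$ on $S$, then $\langle\bar v,x\rangle=-\langle\bar h,x\rangle$. Hence

$$X=\{x\in K;\ Ax=0\text{ on }S,\ Ax\le-1\text{ on }Z\}.$$

Below, a subscript $S$ or $Z$ denotes restriction to that set.

LEMMA A.4. *The program (2.3) has a solution $\eta$, unique on $J$. If $Z\ne\emptyset$, then $\kappa>0$.*

PROOF. If $Z=\emptyset$, then $0\in X$. Otherwise $c_n=-\max_{i\in Z}(A\xi^{(n)})_i\to\infty$, while $(A\xi^{(n)})_S$ is bounded. The cone

$$\{((Ax)_S,(Ax)_Z+b);\ x\in K,\ b\ge0\}$$

is polyhedral, hence closed. It contains $((A\xi^{(n)})_S/c_n,-\mathbf 1)$ for large $n$, so it contains $(0,-\mathbf 1)$. Thus $X\neq\emptyset$.

The image of $X$ in $\mathbb R^J$ is a nonempty polyhedron and so has a unique point of least norm. If $x\in C[d]$ vanishes on $J$, then (1.4) gives $x\ge0$ and hence $Ax\ge0$. Such an $x$ cannot lie in $X$ when $Z\ne\emptyset$. ∎

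LEMMA A.5. *For large $n$,*

$$0\le m_n-I(h^{(n)}\mid\bar h)=O(m_n-m_{n+2}+\rho^n),\tag{A.9}$$

$$z_n\le\langle\bar h-h^{(n)},\eta\rangle+O(\rho^n),\tag{A.10}$$

$$|q^{(n)}-\bar p|=O(m_n^{1/2}+\rho^n),\tag{A.11}$$

$$0\le G_n-z_n=O(m_n+\rho^n).\tag{A.12}$$

PROOF. By (A.1) and (A.7), $\langle v^{(n)},d\rangle=0$ and $\langle v^{(n)},\delta^{(n)}\rangle=-\sigma_n$. Pairing (A.3) with $h^{(n)}=A^Tq^{(n)}-v^{(n)}$ therefore gives

$$I(h^{(n)}\mid\bar h)=m_{n+1}+I(q^{(n)}\mid q^{(n+1)})-\sigma_n+\langle q^{(n)},Ad\rangle .$$

The last term is nonpositive and $O(\rho^n)$. Jensen's inequality, (A.5) and the boundedness of $\delta^{(n)}$ give

$$0\le I(q^{(n)}\mid q^{(n+1)})\le\log(1+\chi_n)\le m_n-m_{n+1},\qquad0\le\sigma_n=O(m_{n+1}-m_{n+2}).$$

This proves (A.9).

Since $v^{(n)}\in N[d]$ and $\eta\in X$,

$$\langle h^{(n)}-\bar h,\eta\rangle=\langle h^{(n)},\eta\rangle\le\langle q^{(n)},A\eta\rangle\le-z_n+O(\rho^n),$$

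which is (A.10).

Put $\varepsilon_n=m_n^{1/2}+\rho^n$. By (1.1), (A.5), (A.9) and (A.10), each of $|h^{(n)}-\bar h|$, $|q^{(n+1)}-q^{(n)}|$ and $\sum_{i\notin S}q^{(n)}_i$ is $O(\varepsilon_n)$.

Let $L$ be the space of vectors $x$ with $x_j=x_l$ for every tie of $\theta^{(n+1)}$. For large $n$, this space contains $\theta^{(r)}$ for infinitely many $r$. Hence the linear space $(AL)_S$ contains the limit $\log(\bar p_S/\pi_S)$, and so it contains $y=\log(q_S^{(n+1)}/\bar p_S)$. There are only finitely many spaces $L$, so we can choose $x\in L$ with $(Ax)_S=y$ and $|x|=O(|y|)$.

Both $v^{(n)}$ and $\bar v$ are orthogonal to $L$. Therefore $\langle q^{(n)}-\bar p,Ax\rangle=\langle h^{(n)}-\bar h,x\rangle$, and

$$\sum_{i\in S}\bar p_i(e^{y_i}-1)y_i=\langle h^{(n)}-\bar h,x\rangle-\sum_{i\notin S}q_i^{(n)}(Ax)_i+\sum_{i\in S}(q_i^{(n+1)}-q_i^{(n)})y_i=O(\varepsilon_n|y|).$$

Since $y\to0$, the left side is at least a positive constant times $|y|^2$. Thus $|y|=O(\varepsilon_n)$, and (A.11) follows.

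Finally, (A.7) gives

$$G_n=\sum_{i\in S}\{\bar p_i\log(\bar p_i/q_i^{(n)})-\bar p_i+q_i^{(n)}\}+z_n+\sum_{i\in R}q_i^{(n)} .$$

Each term in braces is nonnegative and $O(\varepsilon_n^2)$. This proves (A.12). ∎

LEMMA A.6. *Suppose that $Z\ne\emptyset$, and put $u^{(n)}=n(1-h^{(n)}/\bar h)$ on $J$. Then $u^{(n)}\to\eta$ on $J$, $nG_n\to\kappa$ and $n^2m_n\to\kappa/2$.*

PROOF. *Step 1: orders of magnitude.* Lemma A.5 gives $G_n=O(m_n^{1/2}+\rho^n)$. Also $\rho^n=o(G_n)$, because $G_n\ge z_n$. By (A.6) there is therefore $c>0$ such that

$$G_n^2\le cm_n\le c(G_{n-1}-G_n)$$

for large $n$. It follows that $1/G_n-1/G_{n-1}\ge1/(c+G_n)$, so $G_n=O(1/n)$. Monotonicity and (A.6) give $nm_{2n}\le G_n$, so $m_n=O(n^{-2})$.

By (A.9) and (1.1), $u^{(n)}$ is bounded. Taylor's formula shows that both $I(h^{(n)}\mid\bar h)$ and $I(\bar h\mid h^{(n)})$ equal $\|u^{(n)}\|^2/(2n^2)+O(n^{-3})$. Consequently (A.6) and Lemma A.5 give

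$$G_n-G_{n+1}=2m_n+O(m_n-m_{n+2}+n^{-3}),\qquad G_n=z_n+O(n^{-2}),\tag{A.13}$$

$$n^2m_n\ge\tfrac12\|u^{(n)}\|^2+o(1),\qquad nG_n\le\sum_{j\in J}\bar h_ju_j^{(n)}\eta_j+o(1).\tag{A.14}$$

*Step 2: the bounded sequence $V_n=n^2m_n-nG_n$ converges.* Write $a_n\simeq b_n$ if the series $\sum(a_n-b_n)$ converges. Summation by parts shows that $n(b_n-b_{n+1})\simeq0$ whenever $b_n=O(n^{-2})$. In particular, the nonnegative series $\sum n(m_n-m_{n+2})$ converges. So (A.13) implies

$$(2n+1)m_{n+1}\simeq2nm_n\simeq n(G_n-G_{n+1})\simeq n(z_n-z_{n+1}).\tag{A.15}$$

Since also $n^2(m_n-m_{n+1})^2=O(n^{-2})$, we obtain

$$\begin{aligned}V_{n+1}-V_n&=-n^2(m_n-m_{n+1})+(2n+1)m_{n+1}+n(G_n-G_{n+1})-G_{n+1}\\&\simeq-n^2(e^{m_n-m_{n+1}}-1)+2n(z_n-z_{n+1})-z_{n+1}.\end{aligned}$$

By (A.5) and the Cauchy–Schwarz inequality, $e^{m_n-m_{n+1}}-1\ge\chi_n\ge(z_n-z_{n+1})^2/z_{n+1}$. The last displayed expression is therefore at most

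$$-\{n(z_n-z_{n+1})-z_{n+1}\}^2/z_{n+1}\le0 .$$

Thus $V_n$ is the sum of a convergent sequence and a nonincreasing one. Being bounded, it has a limit $V$.

*Step 3: $V\le-\kappa/2$.* Summation by parts and (A.15) give

$$\sum_{n=1}^MG_n=\sum_{n=1}^Mn(G_n-G_{n+1})+MG_{M+1}=2\sum_{n=1}^Mnm_n+O(1).$$

Hence $\sum_{n=1}^MV_n/n=-\sum_{n=1}^Mnm_n+O(1)$. With $\Lambda_M=\sum_{n=1}^M1/n$, the first part of (A.14) yields

$$\limsup_{M\to\infty}\frac1{\Lambda_M}\sum_{n=1}^M\frac{\|u^{(n)}\|^2}{n}\le-2V.\tag{A.16}$$

On $J$, (A.3) gives $\delta^{(n)}-d=u^{(n)}/n+O(n^{-2})$, and so

$$\xi^{(M+1)}=\sum_{n=1}^Mu^{(n)}/n+O(1)\quad\text{on }J.$$

For large $M$, every other coordinate of $\xi^{(M+1)}$ equals one of its coordinates in $J$, by (A.2) and Remark A. Thus $\xi^{(M+1)}/\Lambda_M$ is bounded and has a limit point $x$.

On $S$ the vector $\log q^{(M+1)}$ is bounded, and on $Z$ it is at most $-\log M+O(1)$. So (A.8) shows that $x\in X$. Convexity of $\|\cdot\|^2$ and (A.16) now give $\kappa\le\|x\|^2\le-2V$.

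*Step 4: conclusion.* By (A.14),

$$V_n\ge\tfrac12\|u^{(n)}-\eta\|^2-\kappa/2+o(1).$$

Step 3 then forces $u^{(n)}\to\eta$ on $J$ and $V=-\kappa/2$. Using (A.14) again, $\liminf n^2m_n\ge\kappa/2$ and $\limsup nG_n\le\kappa$. Since $n^2m_n-nG_n\to-\kappa/2$, both sequences converge to these bounds. ∎

PROOF OF THEOREM 2.3. Suppose first that $Z=\emptyset$. By (A.12) and (A.6), $G_n\le c(G_{n-1}-G_n+\rho^n)$ for some $c>0$ and all large $n$. Thus

$$G_n\le\frac{c}{1+c}G_{n-1}+\rho^n,$$

so $G_n$ tends to zero geometrically. Part (i) follows from (A.7), (1.1) and $m_n\le G_{n-1}$.

Now suppose that $Z\ne\emptyset$. Lemmas A.4 and A.6, with (A.3) and (A.7), give $\kappa>0$ and (2.4). It remains to prove that $\zeta^{(n)}=n(q^{(n)}-\bar p)$ converges.

This sequence is bounded, by (A.11). Its limit points vanish on $R$ and, by (A.12), have sum $\kappa$ over $Z$. Since $n^2m_n$ converges, (A.5) gives $n^2\chi_n\to0$, and hence $\zeta^{(n+1)}-\zeta^{(n)}\to0$.

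Let $\zeta$ and $\zeta'$ be limit points, reached along subsequences $\mathcal N$ and $\mathcal N'$. We may assume that the set of ties of $\theta^{(n)}$ is constant along each. Along $\mathcal N$,

$$(n-1)(v^{(n-1)}-\bar v)\to\nu:=A^T\zeta+\bar h\eta .$$

By (A.1) and (A.7), $\langle\nu,\theta^{(r)}\rangle\ge0$ for every large $r$, with equality when $r\in\mathcal N$. The same holds for $\nu'=A^T\zeta'+\bar h\eta$ and $\mathcal N'$. Therefore

$$\phi_n:=\langle\nu-\nu',\theta^{(n)}\rangle=\langle\zeta-\zeta',\log(q^{(n)}/\pi)\rangle$$

is eventually nonpositive on $\mathcal N$ and nonnegative on $\mathcal N'$. Because $\zeta-\zeta'$ sums to zero over $Z$, there is a constant $c_0$ such that

$$\phi_n=c_0+\sum_{i\in Z}(\zeta_i-\zeta_i')\log\zeta_i^{(n)}+\sum_{i\in S}(\zeta_i-\zeta_i')\log(q_i^{(n)}/\bar p_i).\tag{A.17}$$

As $n\in\mathcal N$ and $n'\in\mathcal N'$ tend to infinity,

$$0\ge\phi_n-\phi_{n'}=\sum_{i\in Z}(\zeta_i-\zeta_i')\log(\zeta_i^{(n)}/\zeta_i^{(n')})+o(1).$$

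Any term with $\zeta_i\ne\zeta_i'$ has a limit in $(0,\infty]$, and the other terms are zero. Hence $\zeta=\zeta'$ on $Z$.

Now (A.17) shows that $\phi_n\to c_0$, and the signs of $\phi_n$ force $c_0=0$. Multiplying (A.17) by $n$ and taking limits along the two subsequences gives

$$\sum_{i\in S}(\zeta_i-\zeta_i')\zeta_i/\bar p_i\le0\le\sum_{i\in S}(\zeta_i-\zeta_i')\zeta_i'/\bar p_i .$$

Subtracting, $\sum_{i\in S}(\zeta_i-\zeta_i')^2/\bar p_i\le0$. Thus $\zeta=\zeta'$. ∎

PROOF OF THEOREM 2.4. With $A$ the identity, $w^{(n)}=\pi\lambda^{(n)}$, so the vector projected in (2.1) is always $h/\pi$. For $v\in N$ and small $\tau>0$ we have $h+\tau v\in D(h)$. Hence $h$ is the I-projection of $\pi$ onto $D(h)$ exactly when $\langle v,\log(h/\pi)\rangle\ge0$ for all $v\in N$, that is, when $\log(h/\pi)\in C$.

If $h/\pi\in C$, then $p^{(n)}=h$ for all $n\ge1$, so $\log(h/\pi)\in C$. If $\log(h/\pi)\in C$, then $\lambda^{(n)}\to h/\pi$, so $h/\pi\in C$. Every positive vector is a multiple of some $h/\pi$. Thus a positive vector belongs to $C$ if and only if its logarithm does.

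Let $x\in C$ and $c\in\mathbb R$. Then $r^{-1}\log(1+e^{r(x-c)})\in C$ for $r>0$, and letting $r\to\infty$ gives $y=\max(x-c,0)\in C$. Next, $(y+\tau)^a\in C$ for $\tau,a>0$. Letting $\tau\to0$ and then $a\to0$ shows that the indicator of $\{j;\ x_j>c\}$ belongs to $C$.

Let $\mathcal U$ be the family of sets whose indicators belong to $C$. Applying the last conclusion to a sum of two indicators shows that $\mathcal U$ is closed under unions and intersections. Define $j\preceq l$ to mean that every member of $\mathcal U$ containing $j$ contains $l$. Then $\mathcal U$ is exactly the family of upper sets of $\preceq$.

Each $x\in C$ is isotonic, because its upper level sets lie in $\mathcal U$. Conversely, each isotonic vector is a constant plus a nonnegative combination of indicators of upper sets, and so belongs to $C$. ∎
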